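# Appointment Scheduling When the Server Responds to Crowding: Convexity and a Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

We study how to set appointment times for a fixed sequence of punctual customers when a single server's speed depends, at each instant, on the number of customers present. The existing optimization model of congestion uses waiting time as a proxy for this crowding. We show that the crowding model itself obeys an exact one-dimensional recursion. Its cost is convex in the schedule in every scenario if and only if the speed curve is log-concave and an explicit sequence of marginal costs is nonnegative and nondecreasing. We then classify the problem of minimizing expected waiting, speedup and overtime cost for every bounded, nondecreasing, efficiently computable rational speed curve. Waiting and speedup cost rates are fixed and common to all customers, and the input includes the overtime rate and an arbitrary list of scenarios for service times and no-shows. If both conditions hold, the problem is a linear program. If only log-concavity holds, it is NP-hard but has a constant-factor approximation. Without log-concavity, it has no constant-factor approximation unless P = NP. The recursion also proves that appointment scheduling is convex for any number of identical exponential servers.

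*Subject classifications:* appointment scheduling; state-dependent service; convexity; computational complexity.

## 1. Introduction

The pace of a service often depends on how many people are waiting for it. An appointment schedule determines how full the waiting room becomes, so it also affects how quickly the work is done.

Zhang et al. (2019) brought this feedback into the optimization of appointment times. They motivated their model by crowding, but let each service time depend on the customer's own waiting time as a proxy. They obtained an integer program for piecewise linear responses, which reduces to a linear program when speedup is free and does not overcompensate for delay.

The proxy removes a real obstacle. A customer's waiting time in their model is determined by earlier customers. A crowd consists of *later* customers, whose appointments change the duration of services already under way. The usual waiting time recursion then fails. Even with two customers, the first completion time is a concave function of the second appointment if the server speeds up.

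This article treats crowding directly and asks two questions:

- In what sense does waiting time represent crowding?
- For which responses to crowding can an optimal or nearly optimal schedule be computed?

Both answers come from following the time at which the system would empty if nobody else arrived. Given the service requirements, this number determines the whole state. Let $v_k$ be the speed when $k$ customers are present. A new arrival transforms the time to empty by a piecewise linear map with slopes $v_k/v_{k+1}$ (Theorem 1). These slopes are nondecreasing exactly when $v$ is log-concave.

This leads to a necessary and sufficient condition for convexity in every scenario (Theorem 2). Our main result, Theorem 3, shows that the same condition governs computation. For bounded speedup, common cost rates and explicitly listed scenarios with no-shows, it separates the linear programs from the NP-hard problems. Log-concavity alone separates the problems that have constant-factor approximations from those that do not, unless P = NP. A pool of identical exponential servers behaves in distribution like one server that responds to crowding, so we also obtain convexity for such pools (Theorem 4).

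Section 2 discusses earlier work, and Section 3 presents the model and the recursion. Sections 4 and 5 treat convexity and complexity. Section 6 covers particular speed curves and multiple servers, and Section 7 concludes. Proofs are in the Appendix.

## 2. Literature Review

With one server and exogenous service times, appointment scheduling has a convex structure. Denton and Gupta (2003) formulated it as a stochastic linear program. Kaandorp and Koole (2007) and Begen and Queyranne (2011) established discrete convexity. Behavior that depends on the schedule generally destroys this structure, as in the no-show model of Homem-de-Mello et al. (2022).

KC and Terwiesch (2009) documented the effect of load on service times in hospitals, and Chambers et al. (2016) examined physicians' response to congestion in outpatient clinics. Delasay et al. (2019) surveyed the mechanisms, which include both speedup and slowdown. Queueing models let service depend on the number of customers (Harris 1967, Chan et al. 2014) or on waiting time (Posner 1973, D'Auria et al. 2021), but do not choose appointment times. Measuring the state by the time needed to drain it is a familiar device when speed depends on *workload* (see Bekker et al. 2004). We adapt it to speed that depends on the number present.

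Less is known for multiple servers. Harel (1990) obtained convexity results for constant service times, and Zacharias and Pinedo (2017) proved discrete convexity for a slotted appointment model. Weber (1983) showed that convexity of waiting in the service rate can fail with two servers. Kuiper and Lee (2022) optimized continuous appointment times numerically using phase-type distributions. We know of no earlier proof of convexity in the appointment times for several exponential servers.

The closest work is Zhang et al. (2019), from which we take the three components of the objective. Our study differs from it in two respects:

- The server responds to the actual number of customers, including those who arrive during a service.
- Our conditions for tractability are necessary as well as sufficient, and they allow some positive speedup costs.

Their model allows customer-specific responses and cost rates, which our single-server model does not.

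## 3. Scheduling Model for Crowding Behavior

### 3.1. Model

There are $n$ customers in a fixed order. A schedule is a point of
$$\mathcal A=\{a\in\mathbb R^n: 0=a_1\le a_2\le\dots\le a_n\}.$$
A scenario $\omega$ specifies which customers attend and a nominal service time, or *work*, $\xi_i\ge0$ for each attendee. Its distribution does not depend on $a$, and the works have finite means. No independence is assumed.

Attendees are punctual and are served one at a time in index order. Let $N(t)$ be the number present at time $t$, including the one in service. When $N(t)=k\ge1$, work is processed at speed $v_k>0$, where $v_1=1$. A customer with zero work leaves on reaching the server. Let $T$ be the last departure time, with $T=0$ if nobody attends.

Given holding cost rates $h_k$ with $h_0=0$, a session length $d\ge0$ and an overtime rate $\lambda\ge0$, the problem is
$$\min_{a\in\mathcal A}\ g(a)=\mathbb E f(a,\omega),\qquad f(a,\omega)=\int_0^\infty h_{N(t)}\,dt+\lambda(T-d)^+. \tag{1}$$
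The main case is
$$h_k=\alpha(k-1)+\beta(v_k-1),\qquad k\ge1. \tag{2}$$
The integral in (1) is then $\alpha$ times the total waiting time plus $\beta$ times the total reduction in service time.

Two sequences govern the analysis. Set $\rho_0=s_0=0$ and, for $k\ge1$,
$$\rho_k=\frac{v_k}{v_{k+1}},\qquad s_k=\rho_kh_{k+1}-h_k. \tag{3}$$
Work that takes one unit of time with $k$ customers present takes $\rho_k$ units with one more present, and costs $s_k$ more. Under (2),
$$s_k=\alpha-(\alpha k-\beta)(1-\rho_k). \tag{4}$$

### 3.2. An Exact Recursion

Fix a scenario and renumber its attendees $1,\dots,m$, together with their appointments and works. Let *system $i$* be the system to which only the first $i$ attendees come. Let $T_i$ be its last departure time, so that $T_0=0$ and $T_m=T$. Define
$$w_i=(T_{i-1}-a_i)^+,\qquad B_{ik}=\sum_{j=1}^{k}\frac{\xi_{i-j}}{v_j}\quad(0\le k\le i-1).$$
We call $w_i$ the *quoted wait*. It is the time attendee $i$ would wait if the server took no notice of that attendee or of later ones. The numbers $B_{ik}$ do not depend on the schedule.

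**THEOREM 1.** *For every positive speed curve, every holding cost, every scenario and every $a\in\mathcal A$,*
$$T_i=a_i+\xi_i+\sum_{k=1}^{i-1}(\rho_k-\rho_{k-1})(w_i-B_{i,k-1})^+, \tag{5}$$
$$\int_0^\infty h_{N(t)}\,dt=h_1\sum_{i=1}^m\xi_i+\sum_{i=1}^m\sum_{k=1}^{i-1}(s_k-s_{k-1})(w_i-B_{i,k-1})^+. \tag{6}$$

To compare this with the waiting time model, put $\delta_1=0$ and, for $i\ge2$,
$$\delta_i(w)=w-\sum_{k=1}^{i-1}(\rho_k-\rho_{k-1})(w-B_{i,k-1})^+ .$$

**COROLLARY 1.** *Suppose $v$ is nondecreasing with $\bar v=\sup_kv_k<\infty$. Consider the proxy model in which attendee $i$, after waiting $w$, has service time $\xi_i-\delta_i(w)$. Its waiting times are the quoted waits $w_i$. Its overtime and total service time reduction equal those of the crowding model. If $Q$ is the total waiting time in the crowding model, then*
$$Q\le\sum_iw_i\le\bar vQ .$$
*Hence, under (2) with $\alpha,\beta\ge0$, an optimal schedule for the proxy costs at most $\bar v$ times the optimum of (1).*

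Each $\delta_i$ is piecewise linear with slopes in $[0,1)$, so the proxy has the form studied by Zhang et al. (2019). Its breakpoints depend on the works of preceding customers. It credits each arrival with all the time which that arrival saves, so an individual proxy service time can be negative.

## 4. Convexity and a Linear Programming Model

We use two conditions:

**(C1)** $\rho_1\le\rho_2\le\cdots$. Equivalently, $v$ is log-concave: $v_k^2\ge v_{k-1}v_{k+1}$ for $k\ge2$.

**(C2)** $0\le s_1\le s_2\le\cdots$.

They say that the coefficients of the positive parts in (5) and (6) are nonnegative. The next lemma shows that a suitable scenario isolates any one level $k$. Write $\sigma_k=s_k+\lambda\rho_k$.

**LEMMA 1.** *Let $k\ge1$, $t\ge0$ and $t'\ge t+2$. Consider $k+1$ attendees. The first arrives at $t+y$ with work $1+v_k(t'-t-1)$. The next $k-1$ arrive at $t+1$, each with work $v_{k-1}$. The last arrives at $t'+y'$ with work $d$. For $(y,y')\in[0,1]^2$, the cost is an affine function of $(y,y')$ plus*
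$$(\sigma_k-\sigma_{k-1})\,(y/v_k-y')^+ .$$

**THEOREM 2.** *Fix any positive speed curve and any holding cost. The function $f(\cdot,\omega)$ is convex on $\mathcal A$ for all $n,\omega,d,\lambda$ if and only if (C1) and (C2) hold. In that case, for finitely many scenarios, problem (1) is equivalent to the linear program*
$$\begin{aligned}
\min_{a\in\mathcal A}\quad&\mathbb E\Big[h_1\sum_i\xi_i+\sum_i\sum_{k=1}^{i-1}(s_k-s_{k-1})x_{ik}+\lambda l\Big]\\
\text{s.t.}\quad&T_0=0,\qquad T_i=a_i+\xi_i+\sum_{k=1}^{i-1}(\rho_k-\rho_{k-1})x_{ik},\\
&x_{ik}\ge T_{i-1}-a_i-B_{i,k-1},\qquad x_{ik}\ge0,\\
&l\ge T_m-d,\qquad l\ge0 .
\end{aligned}\tag{7}$$
*Each scenario has its own variables $T_i,x_{ik},l$, with $i$ ranging over its attendees.*

Program (7) has $O(n^2)$ variables and constraints per scenario. Theorem 2 does not require $v$ to be monotone, so it also covers servers that slow down.

## 5. Computational Complexity

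A nonconvex problem may still have an efficient algorithm. We now determine when this happens for a server that speeds up.

**ASSUMPTION 1.** *The speed curve is nondecreasing, bounded and rational, and $v_1,\dots,v_n$ can be computed in time polynomial in $n$. The holding cost is (2), with rational $\alpha>0$ and $\beta\ge0$.*

The data $(v,\alpha,\beta)$ are fixed. An instance consists of the $n$ customers, $d$, $\lambda$, and a list of scenarios with their probabilities, attendees and works. All numbers are rational and encoded in binary. Under Assumption 1 we have $s_1>0$, and by (4) condition (C2) says that $(\alpha k-\beta)(1-\rho_k)$ is nonincreasing in $k\ge1$.

**THEOREM 3.** *Under Assumption 1, exactly one of the following cases applies.*

*(a) (C1) and (C2) hold. Then (1) can be solved exactly in polynomial time.*

*(b) (C1) holds and (C2) fails. Then (1) is NP-hard. One linear program of the form (7) gives a schedule whose cost is at most*
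$$R=\bar v\Big(1+\frac{\beta}{\alpha}(1-\rho_1)\Big)$$
*times the optimum.*

*(c) (C1) fails. Then no polynomial-time algorithm approximates (1) within any constant factor, unless P = NP.*

A single violated inequality suffices for hardness, however small the violation. Both reductions use correlated attendance. The reduction for (c) also uses a very large overtime rate, so it describes a session whose end is effectively a deadline.

The reductions rest on the fact that scenarios can impose bounds on appointments. It is convenient to allow positive weights in place of probabilities, since normalizing them only rescales the objective.

**LEMMA 2.** *Suppose Assumption 1 holds and $\lambda>0$. Let $\underline a\le\overline a$ be rational schedules with $\overline a_n\le d$, and let $\mathcal B=\{a\in\mathcal A:\underline a\le a\le\overline a\}$.*

*(i) For $i\ge2$ and rational $b\in[0,d]$, any positive rational multiple of $(b-a_i)^+$ or of $(a_i-b)^+$ is the cost on $\mathcal B$ of one weighted scenario.*

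*(ii) To any instance one can add, in polynomial time, scenarios that cost nothing on $\mathcal B$ and ensure that coordinatewise projection of a schedule onto $\mathcal B$ never increases the objective.*

## 6. Special Cases

### 6.1. Particular Speed Curves

Table 1 applies Theorem 3 to five responses. Each entry follows from (3) and (4). In the second row, for example,
$$k(1-\rho_k)=\frac{\theta}{(1-\theta)k+1+\theta/k},$$
which is nonincreasing exactly when $\theta\le2/3$.

**Table 1. Classification of five responses, with $\nu>1$, $\theta,q\in(0,1)$ and $0<\gamma<1/(K-1)$.**

| Response | Speed curve | Case |
|---|---|---|
| Faster whenever anyone waits | $v_k=\nu$ for $k\ge2$ | (a) if $\beta\le\alpha$; otherwise (b) |
| Gradual saturation, $\beta=0$ | $1/v_k=1-\theta+\theta/k$ | (a) if $\theta\le2/3$; otherwise (b) |
| Fixed percentage saved per waiting customer | $1/v_k=q^{\min(k,K)-1}$, $K\ge3$ | (b) |
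| Fixed amount saved per waiting customer | $1/v_k=1-\gamma(\min(k,K)-1)$, $K\ge3$ | (c) |
| Faster beyond a threshold | $v_k=1$ for $k\le K$, $v_k=\nu$ for $k>K$, $K\ge2$ | (c) |

The factor $R$ can be improved for particular curves. If $\hat h$ satisfies (C2) and $h\le\hat h\le R'h$, then solving (7) with $\hat h$ gives factor $R'$. In the third row take $q=0.95$, $K=7$ and $\beta=0$, so that service times fall by up to 26.5%. Define $\hat h$ by $\hat h_1=0$, $\hat s_k=0.95\alpha$ for $k\le6$, and $\hat s_k=\alpha$ for $k\ge7$. The ratio $\hat h_k/h_k$ is largest at $k=7$, where it is below $1.15$.

Theorem 2 also gives linear programs outside Assumption 1. One example is any nonincreasing log-concave speed curve with $h_k=k-1$, for which $s_k=1+k(\rho_k-1)$. Another is $v_k=k^p$ with $0\le p\le1$ and the cost of time in system, $h_k=k$, for which $s_k=k[(1+1/k)^{1-p}-1]$.

### 6.2. Multiple Servers

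**THEOREM 4.** *Let attendance have any distribution that does not depend on the schedule.*

*(i) Consider any system in which, given attendance, the number present falls by one at Markov rate $\mu v_k$ when it equals $k$. Under (C1) and (C2), its expected cost (1) is convex on $\mathcal A$.*

*(ii) Consider $c$ identical first-come-first-served servers, with i.i.d. exponential service times independent of attendance. Let $Q_i$ be the waiting time of customer $i$, set to zero for a no-show. For every nondecreasing convex $\pi$ for which the expectations are finite, $\mathbb E\pi(Q_i)$ and $\mathbb E\pi(T)$ are convex on $\mathcal A$.*

In (ii), total idle time is $cT$ minus total service time. Thus any nonnegative combination of expected individual waits, idle time and session overtime $(T-d)^+$ is convex, and every locally optimal schedule is globally optimal.

Part (i) also covers pools that respond to crowding. Suppose $c\ge2$ servers all accelerate by a factor $\nu>1$ whenever anyone waits. Then $v_k=k$ and $h_k=0$ for $k\le c$, while $v_k=c\nu$ and $h_k=\alpha(k-c)+\beta c(\nu-1)$ for $k>c$. Both conditions hold when $\nu\le c/(c-1)$ and $0\le\beta\le\alpha/c$.

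The exponential assumption in (ii) cannot simply be dropped. Take two servers, the schedule $(0,u,u)$, and Erlang service times with survival function $S(t)=(1+t)e^{-t}$. Then
$$\mathbb EQ_3=\int_0^\infty S(t+u)S(t)\,dt=\tfrac14(5+3u)e^{-u},$$
which is strictly concave for $u<1/3$.

## 7. Conclusion

We can now answer the two questions of the introduction.

- Under bounded speedup, a waiting time model reproduces overtime and speedup exactly, and total waiting within the factor $\bar v$. It must use the quoted wait, and its response depends on the works of preceding customers.
- Worst-case tractability depends on the shape of the response. If the server accelerates to a second speed as soon as one customer waits, the problem is a linear program whenever speedup costs no more than waiting. If the same acceleration begins only when two customers wait, there is no constant-factor approximation unless P = NP. The functional form fitted to data therefore matters for the optimization that follows.

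Our single-server results assume a common speed curve, common cost rates, and a speed that adjusts immediately. The hardness results concern arbitrary scenario lists. They leave open the complexity of cases (b) and (c) with independent works and attendance, or without no-shows. Customer-specific responses and the choice of sequence also remain open.

## Appendix

### Proof of Theorem 1

Systems $i-1$ and $i$ agree until attendee $i$ arrives. Suppose that $K\ge0$ customers remain in system $i-1$ at time $a_i$. They are attendees $i-K,\dots,i-1$. Let $r_k$ be the remaining work of attendee $i-k$. Only the first of these customers can have received service. Hence $r_k=\xi_{i-k}$ for $k<K$, $r_K\le\xi_{i-K}$ if $K\ge1$, and $r_k=0$ for $k>K$.

System $i-1$ has no further arrivals, so it processes $r_k$ with exactly $k$ customers present. This takes time $\ell_k=r_k/v_k$, and $w_i=\sum_k\ell_k$. For $k\le K$ we have $\sum_{j<k}\ell_j=B_{i,k-1}$. For $k>K$ we have $w_i\le B_{iK}\le B_{i,k-1}$. In both cases,
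$$\sum_{j\ge k}\ell_j=(w_i-B_{i,k-1})^+,\qquad 1\le k\le i-1. \tag{8}$$

System $i$ processes $r_k$ with $k+1$ customers present, which takes time $\rho_k\ell_k$. It then processes $\xi_i$ at speed 1. Therefore
$$T_i=a_i+\xi_i+\sum_k\rho_k\ell_k,$$
and its holding cost exceeds that of system $i-1$ by
$$h_1\xi_i+\sum_k(\rho_kh_{k+1}-h_k)\ell_k=h_1\xi_i+\sum_ks_k\ell_k .$$
Summation by parts and (8) give (5). Applying the same step to the cost increments and summing over $i$ gives (6). □

### Proof of Corollary 1

Equation (5) reads $T_i=a_i+w_i+\xi_i-\delta_i(w_i)$. Together with $w_1=0$ and $w_{i+1}=(T_i-a_{i+1})^+$, this is the recursion of the proxy model. The last departure times therefore agree.

For $h_k=v_k-1$ we have $h_1=0$ and $s_k=1-\rho_k$. Thus (6) says that the total reduction in service time is $\sum_i\delta_i(w_i)$.

Next let
$$h_k^\circ=v_k\sum_{j=1}^{k-1}\frac1{v_j}. \tag{9}$$
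Here $h^\circ_1=0$ and $s^\circ_k=1$ for all $k\ge1$, so (6) gives $\int h^\circ_{N(t)}dt=\sum_iw_i$. Since $1\le v_k/v_j\le\bar v$ for $j<k$, we have $k-1\le h_k^\circ\le\bar v(k-1)$. Integrating proves the bounds on $\sum_iw_i$. The proxy objective consequently lies between $g$ and $\bar vg$. □

### Proof of Lemma 1

At time $t+1$ the first attendee has remaining work $v_k(t'-t-1)+y$. In system $k$, that attendee therefore leaves at $t'+y/v_k$. The holding cost of system $k$ is affine in $y$, and
$$T_k=t'+y/v_k+B_{k+1,k-1}.$$
The last attendee has work $d$, so the overtime equals $T_{k+1}-d$. By Theorem 1, the total cost is an affine function plus
$$\sum_{j=1}^{k}(\sigma_j-\sigma_{j-1})\big(y/v_k-y'+B_{k+1,k-1}-B_{k+1,j-1}\big)^+ .$$
For $j<k$ we have $B_{k+1,k-1}-B_{k+1,j-1}\ge\xi_2/v_{k-1}=1$. The argument of the positive part is then nonnegative on $[0,1]^2$, so the term is affine. The term $j=k$ is the one stated. □

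### Proof of Theorem 2

Suppose (C1) and (C2) hold. Because $B_{i,k-1}\ge0$,
$$(w_i-B_{i,k-1})^+=(T_{i-1}-a_i-B_{i,k-1})^+.$$
If $T_{i-1}$ is convex in $a$, so are these terms, and so is $T_i$ by (5) and (C1). Induction, (6) and (C2) show that $f$ is convex.

For fixed $a$, the true values of $T_i$, of these positive parts and of the overtime are feasible in (7). By induction on $i$, using (C1), every feasible $x_{ik}$, $T_i$ and $l$ is at least its true value. The objective coefficients are nonnegative, so the minimum for fixed $a$ is $g(a)$.

Conversely, suppose a condition fails. Then $\sigma_k<\sigma_{k-1}$ for some $k\ge1$ and some rational $\lambda>0$: take $\lambda$ large if (C1) fails and small if (C2) fails. Use the scenario of Lemma 1 with $t>0$, preceded by a customer at time 0 who is absent or has zero work. The line $y=v_ky'$ meets the interior of the unit square, and the cost has a strictly concave kink along it. □

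### Proof of Lemma 2

(i) Recall that $h_1=0$ and $s_1>0$. Let only customers 1 and $i$ attend, with works $b$ and 0. Then $T=a_i+\rho_1(b-a_i)^+$, and the cost is
$$s_1(b-a_i)^++\lambda(a_i-d)^+.$$
The second term is nonnegative and vanishes on $\mathcal B$. If only customer $i$ attends, with work $d-b$, the cost is $\lambda(a_i-b)^+$.

(ii) Since $0<\rho_k\le1$, the right side of (5) is nondecreasing in both $T_{i-1}$ and $a_i$. Adding a constant to both adds that constant to $T_i$. By induction, $T_i$ is 1-Lipschitz in $\|a\|_\infty$, and so $w_i$ is 2-Lipschitz. The inner sum in (6) is a piecewise linear function of $w_i$ with slopes among $s_1,\dots,s_{n-1}$, and $|s_k|\le\alpha k+\beta$. Hence $g$ is Lipschitz with constant $\Lambda$ equal to the total scenario weight times $2n(\alpha n+\beta)+\lambda$.

For every $i\ge2$, add the scenarios from (i) for $\Lambda(\underline a_i-a_i)^+$ and $\Lambda(a_i-\overline a_i)^+$. They cost nothing on $\mathcal B$. The projection $a'$ of a schedule $a$ belongs to $\mathcal B$, because $a$, $\underline a$ and $\overline a$ are nondecreasing. The new objective at $a$ is at least $g(a)+\Lambda\|a-a'\|_1\ge g(a')$. □

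### Proof of Theorem 3(a) and (b)

Part (a) follows from Theorem 2.

*Approximation in (b).* Put $\kappa=\alpha+\beta(1-\rho_1)$ and $\hat h=\kappa h^\circ$, with $h^\circ$ from (9). Then $\hat s_k=\kappa$ for all $k\ge1$, so (7) minimizes the corresponding objective $\hat g$. By (4) and $\rho_1\le\rho_k\le1$, we have $s_k\le\kappa$. By (3), $h_{j+1}/v_{j+1}-h_j/v_j=s_j/v_j$. Therefore
$$h_k=v_k\sum_{j=1}^{k-1}\frac{s_j}{v_j}\le\hat h_k\le\kappa\bar v(k-1)\le Rh_k .$$
Thus $g\le\hat g\le Rg$, which proves the guarantee.

*Hardness in (b).* We reduce from maximum independent set, which is NP-hard (Karp 1972). Fix $k$ with $s_k<s_{k-1}$, and a rational $\lambda>0$ small enough that $\sigma_k<\sigma_{k-1}$.

Let the graph have vertices $1,\dots,V$, and set $d=3V+1$. After customer 1, create for each vertex $p$ a vertex customer followed by $k-1$ helpers. Define $\mathcal B$ by fixing these helpers at $3p+1$ and giving the vertex customer the appointment $3p+y_p$, with $y_p\in[0,1]$. Every $y\in[0,1]^V$ gives an ordered schedule.

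For each edge $\{p,q\}$ with $p<q$, include the scenario of Lemma 1 attended by vertex customer $p$, its helpers, and vertex customer $q$. Give it weight $2v_k/(\sigma_{k-1}-\sigma_k)$. It contributes a computable affine function minus $2(y_p-v_ky_q)^+$.

By Lemma 2(i) we can add positive multiples of $y_p$ and $1-y_p$, and so set the linear part of the objective as we wish. We make the objective on $\mathcal B$ equal to a known constant plus
$$G(y)=-\sum_py_p+2\sum_{\text{edges }p<q}\min(y_p,v_ky_q).$$
Lemma 2(ii) makes the minimum over $\mathcal A$ equal to the minimum over $\mathcal B$.

The function $G$ is concave, so it has a binary minimizer. Since $v_k\ge1$, its value at the indicator of a set $U$ is $-|U|$ plus twice the number of edges inside $U$. Removing an endpoint of such an edge lowers this value. Hence $-\min G$ is the size of a maximum independent set. □

### Proof of Theorem 3(c)

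In the hitting set problem we are given a nonempty family $\mathcal S$ of nonempty subsets of $\{1,\dots,V\}$ and seek a smallest set that meets them all. It is equivalent to set cover, which has no polynomial-time constant-factor approximation unless P = NP (see Dinur and Steurer 2014). For each $S\in\mathcal S$ we construct a scenario whose overtime tests whether $S$ is hit.

**Step 1: Customers.** Fix $k\ge2$ with $\rho_k<\rho_{k-1}$. Write $\rho=\rho_k$, $\rho'=\rho_{k-1}$ and $\eta=1-\rho$, so that $0<\rho<\rho'\le1$. Fix an integer $M\ge1$ with $(\rho'/\rho)^M\ge12/\rho$, and set
$$\tau=3\rho^M\le\frac\rho4,\qquad\Gamma=\frac{(\rho')^M}{\tau}\ge\frac4\rho,\qquad\epsilon=\frac{\eta\,\tau^{V+1}}{\rho}.$$

The first $k$ customers are fixed at time 0. They are followed by $V$ blocks, where block $p$ consists of one element customer and then $M$ helpers. These $V(M+1)$ customers have reference times $10,20,30,\dots$, and $d=10V(M+1)+10$. Helpers are fixed at their reference times. Element customer $p$ is scheduled $\tau^py_p$ before its reference time, with $y_p\in[0,1]$. These bounds define $\mathcal B$.

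**Step 2: The scenario for $S$.** Everyone attends except the element customers $p\notin S$. Let there be $k+J$ attendees. For $1\le r\le J$, let $t_r$ be the reference time of attendee $k+r$, and write its appointment as $b_r=t_r-e_r$. Thus $0\le e_r\le1$. Put $t_{J+1}=d$.

Let $\gamma_r=\eta\tau^p/2$ if attendee $k+r$ is element customer $p$. The last attendee is a helper; let $\gamma_J=\epsilon$. All other $\gamma_r$ are zero, and $\sum_r\gamma_r<1$. The works are
$$\xi_1=v_kt_1,\qquad\xi_{r+1}=v_k(t_{r+1}-t_r+\gamma_r)\quad(1\le r\le J),$$
and zero for the last $k-1$ attendees. Define $u_1=0$ and
$$u_{r+1}=\max_{q\in\{\rho,\rho'\}}\big[qu_r+(1-q)e_r\big]-\gamma_r. \tag{10}$$
By induction, $-\sum_{j<r}\gamma_j\le u_r\le1$, so $|u_r|\le1$. Put $D_r=t_r-u_r$. Then (10) is equivalent to
$$D_{r+1}=b_r+\min\{\rho(D_r-b_r),\,\rho'(D_r-b_r)\}+\xi_{r+1}/v_k. \tag{11}$$

We claim that, for $1\le r\le J+1$, exactly attendees $r,\dots,r+k-1$ are present at time $t_r-2$, and attendee $r$ would finish at $D_r$ if the speed stayed at $v_k$. This is clear for $r=1$. Suppose it holds for some $r\le J$. Both $D_r$ and $b_r$ lie in $[t_r-1,t_r+1]$.

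- If $b_r\le D_r$, the arrival raises the number present to $k+1$. Attendee $r$ leaves at $b_r+\rho(D_r-b_r)$, and attendee $r+1$ then starts at speed $v_k$.
- If $b_r>D_r$, attendee $r+1$ starts at $D_r$ with $k-1\ge1$ customers present. By time $b_r$ it has received work $v_{k-1}(b_r-D_r)\le2v_k<\xi_{r+1}$. The speed then returns to $v_k$.

In both cases attendee $r+1$ would finish at the time given by (11). That time and the next arrival, if any, are at least $t_{r+1}-1$. This proves the claim.

The last $k-1$ works are zero, so $T=D_{J+1}\le d+1$. The overtime is $(-u_{J+1})^+$.

**Step 3: Overtime tests whether $S$ is hit.** Let $\tau^pz_p$ be the value of $u$ on entering block $p$, so that $z_1=0$. By (10), the element customer changes $z_p$ to
$$z_p'=\begin{cases}\displaystyle\max_{q\in\{\rho,\rho'\}}[qz_p+(1-q)y_p]-\eta/2,&p\in S,\\[1mm] z_p,&p\notin S.\end{cases}$$
Each helper multiplies a positive value of $u$ by $\rho'$ and a negative value by $\rho$. Keeping the final subtraction of $\epsilon$ separate, we obtain
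$$z_{p+1}=\begin{cases}\Gamma z_p',&z_p'\ge0,\\ z_p'/3,&z_p'<0,\end{cases}\qquad\quad u_{J+1}=\tau^{V+1}\Big(z_{V+1}-\frac\eta\rho\Big).$$
We always have $z_p\ge-\eta/4$, because this bound gives $z_p'\ge-3\eta/4$ and hence $z_{p+1}\ge-\eta/4$.

Suppose $y_p\le1/2$ for every $p\in S$. Since $1-q\le\eta$ for both values of $q$, induction gives $z_p\le0$ for all $p$. The overtime is then at least $\epsilon$.

Suppose instead that $y_p=1$ for some $p\in S$. Then $z_p'\ge\rho z_p+\eta/2\ge\eta/4$, so $z_{p+1}\ge\Gamma\eta/4\ge\eta/\rho$. This bound persists: $z_j\ge\eta/\rho$ gives $z_j'\ge\eta/2$, and hence $z_{j+1}\ge\eta/\rho$. The overtime is then zero.

**Step 4: Weights.** On $\mathcal B$, the holding cost of each set scenario lies between 0 and $h_n(d+1)$. Give each of these scenarios the weight $\epsilon'=1/(|\mathcal S|h_n(d+1))$, and put $\lambda=V/(\epsilon\epsilon')$. Use Lemma 2(i), with $b$ equal to the reference time of each element customer, to add exactly $\sum_py_p$ to the objective on $\mathcal B$. Finally, apply Lemma 2(ii). All numbers have polynomial encoding length.

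Let $H\ge1$ be the minimum size of a hitting set. By Step 3, the indicator of such a set gives a schedule of cost at most $H+1\le2H$.

Conversely, take a schedule of cost $C$ and project it onto $\mathcal B$, which does not increase its cost. If $C\ge V$, the set of all elements is a hitting set of size at most $C$. If $C<V$, no set scenario has overtime $\epsilon$ or more. By Step 3, $\{p:y_p>1/2\}$ is then a hitting set, and its size is at most $2\sum_py_p\le2C$.

An approximation for (1) with factor $R'$ would therefore give one for hitting set with factor $4R'$. □

### Proof of Theorem 4

It suffices to fix the set of attendees, because averaging preserves convexity.

(i) In the single-server model, let the works be independent exponentials with rate $\mu$. By memorylessness, departures occur at rate $\mu v_{N(t)}$. For every schedule, the process $N$ thus has the same law in both systems, and the cost is a functional of $N$. Theorem 2 gives convexity for each realization of the works, and we take expectations.

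(ii) Use the same construction with $v_k=\min(k,c)$. Then $\rho_k=k/(k+1)$ for $k<c$ and $\rho_k=1$ for $k\ge c$, so (C1) holds. As in the proof of Theorem 2, every $T_i$ is convex in $a$ for each realization. This proves the assertion for $\mathbb E\pi(T)$.

In the $c$-server system, the first $c$ attendees never wait. For $i>c$, attendee $i$ waits until fewer than $c$ of its predecessors remain. Those predecessors are unaffected by attendee $i$ and by later arrivals, so their number evolves in law as in system $i-1$ of the single-server model. By (8), $Q_i$ has the same distribution as
$$(T_{i-1}-a_i-B_{i,c-1})^+ .$$
This is convex in $a$ for each realization of the works. Composing with $\pi$ and taking expectations completes the proof. □
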